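# A Short Proof of the Excess Risk Bound for Stochastic Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali, Dobriban, and Tibshirani (2020) bounded the excess risk of stochastic gradient flow at time $t$ over ridge regression with tuning parameter $1/t$. Their argument passes through a separate convergence theorem for the training loss. We give a proof that needs no such theorem. When Itô's isometry is kept in matrix form, the second moment of the residuals is bounded in terms of itself, and taking one supremum solves the inequality. The proof covers every data matrix and every $t>0$, and treats the underparametrized and overparametrized regimes together. It gives explicit constants up to the sharp spectral threshold for the step size, and it recovers the original constants when the step size is small.

## 1 Introduction

Stopping an optimization algorithm early can have much the same effect as penalizing its objective. For least squares, Ali et al. (2019) made this precise by comparing gradient flow at time $t$ with ridge regression at $\lambda=1/t$. Ali et al. (2020) extended the comparison to *stochastic gradient flow*, a diffusion that models mini-batch stochastic gradient descent (SGD) with a constant step size.

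The difficulty in the stochastic case is a feedback loop: the residuals set the size of the noise, and the noise enlarges the residuals. The original proof handles this in two stages. It first bounds the variance due to mini-batching by an integral of the expected loss (their Lemma 4). It then bounds that loss by a linear convergence theorem, with separate cases for $n>p$ and $p\ge n$ (their Lemma 5).

In this paper, we remove the second stage. The second moment matrix of the residuals is exactly that of gradient flow plus $XC(t)X^\top$, where $C(t)$ is the covariance due to mini-batching. A bound on the *matrix* $C(t)$ therefore controls the quantity that appears in its own right-hand side.

**Summary of Contributions.**

- We prove the excess risk bound with one application of Itô's isometry. We use no Lyapunov function, differential inequality, or case distinction on $n$ and $p$. The comparison between gradient flow and ridge, including its numerical constant, is also proved here.
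- The bound holds with explicit constants whenever $(n-1)\eta L/m<2$, where $\eta$ is the step size, $m$ is the mini-batch size, and $L$ is the top eigenvalue of the sample covariance. The constant 2 cannot be increased.
- For small enough $\eta$, the bound holds with the constants of Ali et al. (2020), and even with a faster rate and with its last term deleted. The explicit step size condition in the arXiv version of that paper is not sufficient, as we show by an example, so we supply our own.

**Outline.** Related work follows. Section 2 defines the flow and bounds its diffusion coefficient. Section 3 proves the risk bound. Section 4 gives the example, and Section 5 closes with a discussion.

**Related Work.** *Implicit Regularization.* The closest work is Ali et al. (2020). We take from it the statement to be proved and the starting point, which is to write the flow as gradient flow plus a stochastic integral. Lemma 3 below is due to Ali et al. (2019, Theorem 1 and Lemma 7), up to rounding of the constant. In discrete time, Lin and Rosasco (2017) and Zou et al. (2022) also analyze multi-pass SGD through its deviation from gradient descent.

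*Stochastic Gradient Descent.* For single-pass SGD, Jain et al. (2017) bound the stationary covariance in the semidefinite order by summing a geometric series. Our Lemma 2 is a time-dependent relative of their bound. The weighted supremum in its proof is a classical device for integral equations (Bielecki, 1956).

*Stochastic Differential Equations.* Schertzer and Pillaud-Vivien (2024) obtain convergence rates for this diffusion by Lyapunov and coupling methods. The factorization of the diffusion coefficient used in Lemma 1 appears in their work. Paquette et al. (2022) close the same feedback loop by a Volterra equation for homogenized SGD, a different diffusion whose covariance is proportional to the loss times the Hessian. Lemma 1 lets us use this idea, as an inequality, for the exact mini-batch covariance and arbitrary $X$.

## 2 Preliminaries

### 2.1 Least Squares and Stochastic Gradient Flow

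Fix a nonzero matrix $X\in\mathbb R^{n\times p}$, and let
$$
y=X\beta_*+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad \mathrm{Cov}(\varepsilon)=\sigma^2I.
$$
Write $\hat\Sigma=X^\top X/n$. Stochastic gradient flow $\hat\beta^{\rm sgf}_t$ solves
$$
d\beta_t=\frac1nX^\top(y-X\beta_t)\,dt+Q_\eta(\beta_t)^{1/2}\,dW(t),\qquad\beta_0=0, \tag{1}
$$
where $W$ is a Brownian motion independent of $y$, and
$$
Q_\eta(\beta)=\eta\cdot\mathrm{Cov}_{\mathcal I}\Big(\frac1mX_{\mathcal I}^\top(y_{\mathcal I}-X_{\mathcal I}\beta)\Big).
$$
The mini-batch $\mathcal I$ consists of $m$ uniform draws from $\{1,\dots,n\}$, with replacement. Gradient flow, which is (1) without the noise, and ridge regression are given by
$$
\hat\beta^{\rm gf}_t=(X^\top X)^+(I-e^{-t\hat\Sigma})X^\top y,\qquad
\hat\beta^{\rm ridge}_\lambda=(X^\top X+n\lambda I)^{-1}X^\top y.
$$
Throughout, $\mathbb E$ averages over both $\varepsilon$ and $W$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

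### 2.2 Basic Properties

We use one standard qualitative fact. If the coefficients of a stochastic differential equation grow at most linearly and the initial state is square integrable, then any solution has bounded second moments on bounded time intervals (Karatzas and Shreve, 1991, Problem 5.3.15). This applies to (1), with state $(\beta_t,y)$.

The difference $\Delta_t=\hat\beta^{\rm sgf}_t-\hat\beta^{\rm gf}_t$ satisfies $d\Delta_t=-\hat\Sigma\Delta_t\,dt+Q_\eta(\hat\beta^{\rm sgf}_t)^{1/2}dW(t)$ and $\Delta_0=0$. Using the integrating factor $e^{t\hat\Sigma}$,
$$
\Delta_t=\int_0^te^{-(t-\tau)\hat\Sigma}\,Q_\eta(\hat\beta^{\rm sgf}_\tau)^{1/2}\,dW(\tau).
$$
The integrand is square integrable. Hence $\mathbb E[\Delta_t\mid y]=0$, and Itô's isometry gives
$$
C(t):=\mathbb E\,\Delta_t\Delta_t^\top=\int_0^te^{-(t-\tau)\hat\Sigma}\;\mathbb E\big[Q_\eta(\hat\beta^{\rm sgf}_\tau)\big]\;e^{-(t-\tau)\hat\Sigma}\,d\tau. \tag{2}
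$$

Our first lemma bounds the middle factor by a multiple of $\hat\Sigma$.

**Lemma 1.** *Fix $X$. Let $\beta$ be a square integrable random vector, possibly dependent on $y$, and let $h=y-X\beta$. Then*
$$
\mathbb E\,Q_\eta(\beta)\preceq\frac\eta m\Big(1-\frac1n\Big)\big\|\mathbb E\,hh^\top\big\|\cdot\hat\Sigma .
$$

*Proof.* Fix $z\in\mathbb R^p$, and let $D=\mathrm{diag}(Xz)$ and $J=I-\mathbf 1\mathbf 1^\top/n$. By definition, $z^\top Q_\eta(\beta)z$ is $\eta/m$ times the variance of a uniformly chosen entry of $Dh$. That is,
$$
z^\top Q_\eta(\beta)z=\frac{\eta}{mn}\,h^\top DJD\,h .
$$
Since $DJD\succeq0$, we have $\mathbb E\,h^\top DJDh\le\|\mathbb E\,hh^\top\|\,\mathrm{tr}(DJD)$. Finally, $\mathrm{tr}(DJD)=(1-1/n)\|Xz\|^2=(n-1)z^\top\hat\Sigma z$. ∎

## 3 Statistical Risk Bounds

### 3.1 Measures of Risk and Notation

The risk of an estimator is $\mathrm{Risk}(\hat\beta;\beta_*)=\mathbb E\|\hat\beta-\beta_*\|^2$. It is the sum of $\mathrm{Bias}^2(\hat\beta;\beta_*)=\|\mathbb E\hat\beta-\beta_*\|^2$ and $\mathrm{Var}(\hat\beta)=\mathrm{tr}\,\mathrm{Cov}(\hat\beta)$.

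Let $s_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $\hat\Sigma$. Let $L$ be the largest eigenvalue and $\mu$ the smallest nonzero one. Let $P$ be the orthogonal projection onto the column space of $X$.

We consider step sizes $\eta$ and rates $\alpha$ such that
$$
\theta:=\frac{(n-1)\eta L}{m}<2,\qquad 0<\alpha<(2-\theta)\mu. \tag{3}
$$
Under (3), we may define
$$
r=\frac{\theta\mu}{2\mu-\alpha}<1,\qquad c=\frac{1-1/n}{1-r}.
$$

### 3.2 Risk Bounds

We measure the residuals against the function
$$
\phi(t)=ae^{-\alpha t}+b(1-e^{-\alpha t}),\qquad a=\|X\beta_*\|^2+\sigma^2,\qquad b=\sigma^2\|I-P\|.
$$
The next lemma is the core of the proof.

**Lemma 2.** *Fix $X$, and assume (3). Then, for all $t\ge0$,*
$$
C(t)\preceq\frac{c\eta}{m}\,G(t),\qquad\text{where}\quad G(t)=\int_0^t\hat\Sigma e^{-2(t-\tau)\hat\Sigma}\phi(\tau)\,d\tau .
$$

*Proof.* We first note two facts about $\phi$.

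Let $K=XX^\top/n$. The gradient flow residual is $g_t=y-X\hat\beta^{\rm gf}_t=e^{-tK}y$. Since $\alpha<2\mu$, we have $e^{-2tK}\preceq e^{-\alpha t}I+(1-e^{-\alpha t})(I-P)$. As $(I-P)X=0$, this gives
$$
\|\mathbb E\,g_tg_t^\top\|\le\|e^{-tK}X\beta_*\|^2+\sigma^2\|e^{-2tK}\|\le\phi(t). \tag{4}
$$
Also, $e^{\alpha t}\phi(t)$ is nondecreasing, so
$$
\|G(t)\|\le\phi(t)\max_{i:\,s_i>0}\int_0^ts_ie^{-(2s_i-\alpha)(t-\tau)}\,d\tau\le\frac{\mu}{2\mu-\alpha}\,\phi(t). \tag{5}
$$

Now let $h_t=g_t-X\Delta_t$ be the residual of stochastic gradient flow. Fix $T>0$, and set
$$
M=\sup_{0\le t\le T}\frac{\|\mathbb E\,h_th_t^\top\|}{\phi(t)},
$$
which is finite by Section 2.2. (If $a=0$, run the argument with any $a>0$ and then let $a\downarrow0$.) By (2) and Lemma 1,
$$
C(t)\preceq\frac\eta m\Big(1-\frac1n\Big)M\,G(t),\qquad t\le T. \tag{6}
$$
Because $\mathbb E[\Delta_t\mid y]=0$, we have $\mathbb E\,h_th_t^\top=\mathbb E\,g_tg_t^\top+XC(t)X^\top$. Using $\|X\|^2=nL$ and (4)–(6),
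$$
\|\mathbb E\,h_th_t^\top\|\le\phi(t)+\theta M\|G(t)\|\le(1+rM)\,\phi(t),\qquad t\le T.
$$
Thus $M\le1+rM$, that is, $M\le1/(1-r)$. Substituting into (6) proves the claim, as $T$ was arbitrary. ∎

It remains to compare gradient flow with ridge.

**Lemma 3** (Ali et al., 2019). *Fix $X$, and let $t>0$. Then*
$$
\mathrm{Bias}^2(\hat\beta^{\rm gf}_t;\beta_*)\le\mathrm{Bias}^2(\hat\beta^{\rm ridge}_{1/t};\beta_*),\qquad
\mathrm{Var}(\hat\beta^{\rm gf}_t)\le1.686\cdot\mathrm{Var}(\hat\beta^{\rm ridge}_{1/t}).
$$

*Proof.* The squared biases are $\sum_i(v_i^\top\beta_*)^2e^{-2ts_i}$ and $\sum_i(v_i^\top\beta_*)^2(1+ts_i)^{-2}$, so the first claim follows from $e^x\ge1+x$. The variances are
$$
\mathrm{Var}(\hat\beta^{\rm gf}_t)=\frac{\sigma^2}n\sum_{s_i>0}\frac{(1-e^{-ts_i})^2}{s_i},\qquad
\mathrm{Var}(\hat\beta^{\rm ridge}_{1/t})=\frac{\sigma^2}n\sum_{s_i>0}\frac1{s_i}\Big(\frac{ts_i}{1+ts_i}\Big)^2. \tag{7}
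$$
It therefore suffices to show that $f(x)=(1-e^{-x})(1+1/x)$ is at most $\sqrt{1.686}$ for $x>0$.

We have $f'(x)=x^{-2}e^{-x}(1+x+x^2-e^x)$. The function $(e^x-1-x)/x^2$ increases from $1/2$ to $\infty$, so $f$ is maximized at the unique $x_*>0$ with $e^{x_*}=1+x_*+x_*^2$. At $x=1.793$, we have $e^x<6.0076<6.007849=1+x+x^2$, so $x_*>1.793$. Since $x/(1+x+x^2)$ decreases for $x\ge1$,
$$
f(x_*)=1+\frac{x_*}{1+x_*+x_*^2}<1+\frac{1.793}{6.007849}<1.29845<\sqrt{1.686}.\qquad∎
$$

We can now prove the excess risk bound.

**Theorem 1.** *Fix $X$. Suppose that $\eta$ and the constants $\alpha,\gamma_y,\delta_y$ satisfy either of the following.*

*(a) Condition (3) holds, $\exp(\delta_y)\ge c\|Py\|^2/(2n)$, and $\gamma_y\ge c\|y-Py\|^2/(2n)$.*

*(b) We have $n\eta L/m\le\min(1/n,10^{-4})$, $\;0<\alpha\le\mu$, $\;\exp(\delta_y)\ge\|Py\|^2/(2n)$, and $\gamma_y\ge0$.*

*Then, for all $t>0$,*
$$
\begin{aligned}
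&\mathrm{Risk}(\hat\beta^{\rm sgf}_t;\beta_*)-\mathrm{Risk}(\hat\beta^{\rm ridge}_{1/t};\beta_*)\\
&\quad\le0.6862\cdot\mathrm{Var}(\hat\beta^{\rm ridge}_{1/t})
+\eta\cdot\frac nm\sum_{i=1}^p\mathbb E\left[\frac{\exp(\delta_y)s_i}{s_i-\alpha/2}\big(e^{-\alpha t}-e^{-2ts_i}\big)\right]\\
&\qquad+\eta\cdot\frac nm\sum_{i=1}^p\mathbb E\Big[\gamma_y\big(1-e^{-2ts_i}\big)\Big].
\end{aligned}\tag{8}
$$

*Proof.* In case (b) we have $r\le\theta<1/n$, so (3) holds there too, and $c\le1$. For a function $\psi$, write
$$
S[\psi]=\frac\eta m\sum_{i=1}^p\int_0^ts_ie^{-2s_i(t-\tau)}\psi(\tau)\,d\tau .
$$
This is linear and monotone in $\psi$. By direct integration, the last two terms of (8) add up to $S[\psi]$ for
$$
\psi(\tau)=2n\,\mathbb E\big[\exp(\delta_y)e^{-\alpha\tau}+\gamma_y\big].
$$
Since $\mathbb E[\Delta_t\mid y]=0$, we have $\mathrm{Risk}(\hat\beta^{\rm sgf}_t;\beta_*)=\mathrm{Risk}(\hat\beta^{\rm gf}_t;\beta_*)+\mathrm{tr}\,C(t)$. By Lemmas 2 and 3, the left side of (8) is therefore at most
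$$
0.686\cdot\mathrm{Var}(\hat\beta^{\rm ridge}_{1/t})+S[c\phi].
$$
To compare $c\phi$ with $\psi$, note that
$$
a\le\|X\beta_*\|^2+\sigma^2\,\mathrm{tr}P=\mathbb E\|Py\|^2,\qquad b\le\sigma^2\,\mathrm{tr}(I-P)=\mathbb E\|y-Py\|^2 .
$$

In case (a), these give $c\phi\le\psi$, and (8) follows.

In case (b), they give $c\phi(\tau)\le\psi(\tau)+\sigma^2(1-e^{-\mu t})$ for $\tau\le t$. Hence, by (7),
$$
S[c\phi]-S[\psi]\le\frac{\eta\sigma^2}m\sum_{s_i>0}(1-e^{-\mu t})\frac{1-e^{-2ts_i}}2
\le\frac{\eta\sigma^2}m\sum_{s_i>0}(1-e^{-ts_i})^2\le\frac{n\eta L}m\,\mathrm{Var}(\hat\beta^{\rm gf}_t).
$$
By Lemma 3, this is at most $0.0002\cdot\mathrm{Var}(\hat\beta^{\rm ridge}_{1/t})$, and (8) follows again. ∎

**Remark 1** (The original constants). Inequality (8) is the conclusion of Theorem 3 of Ali et al. (2020), where $\alpha,\gamma_y,\delta_y$ are called $u,v,w$. With $d=\max_i(\hat\Sigma^2)_{ii}$, Lemma 5 of the arXiv version sets them as follows.

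| | $\alpha$ | $\gamma_y$ | $\exp(\delta_y)$ |
|---|---|---|---|
| $n>p$ | $\mu/n-2(n\eta)^2d/m$ | $2(n\eta)^2d\,\lVert y-Py\rVert^2/(m\alpha)$ | $\lVert Py\rVert^2/(2n)$ |
| $p\ge n$ | $\mu/n-(n\eta)^2d/m$ | $0$ | $\lVert y\rVert^2/(2n)$ |

Both rows satisfy (b) once $\eta$ is small enough that $\alpha>0$ and $n\eta L/m\le\min(1/n,10^{-4})$. This threshold does not depend on $t$, $\beta_*$, or $\sigma$. So Theorem 1 contains the original bound, with its original constants, for all sufficiently small step sizes.

**Remark 2.** Case (b) also allows $\alpha=\mu$ and $\gamma_y=0$. For small step sizes, the rate can thus be made $n$ times faster than in the table. The limiting optimization error is then covered by the ridge variance term, whatever the rank of $X$.

## 4 An Example

This section is not used in the proof of Theorem 1. It shows that the step size condition in (3) is sharp.

Let $n\ge2$ and $\sigma>0$. Given any spectrum with $s_1=L$, take $X$ rectangular diagonal with $X_{ii}=\sqrt{ns_i}$. Let $\xi_t$ be the first entry of $y-X\hat\beta^{\rm sgf}_t$. By (1), $\xi_t$ has drift $-L\xi_t$. By the formula in the proof of Lemma 1, its quadratic variation grows at rate
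$$
nL\,\big[Q_\eta(\hat\beta^{\rm sgf}_t)\big]_{11}=\theta L\,\xi_t^2 .
$$
Itô's formula then gives
$$
\mathbb E\,\xi_t^2=e^{(\theta-2)Lt}\,\mathbb E\,y_1^2 .
$$
If $\theta>2$, the risk of stochastic gradient flow tends to infinity with $t$. The ridge risk stays bounded, and so does the right side of (8) for any $\alpha>0$ and integrable $\gamma_y$ and $\exp(\delta_y)$. Thus no condition in terms of $n$, $p$, $m$, and the spectrum can admit $\theta>2$.

The arXiv version of Ali et al. (2020) asks only that the tabulated $\alpha$ be positive, and the example shows that this is not enough. Take $n=2$, $p=m=1$, $L=400$, and $\eta=0.01$. The table gives $\alpha=200-128=72>0$, but $\theta=4$, so (8) fails for large $t$. Some further restriction on the step size, as in Remark 1, is therefore necessary.

For moderately scaled data, case (a) covers the whole original range of step sizes. Indeed, $d\ge L^2/p$, so positivity of the tabulated $\alpha$ implies $\theta^2<p\mu/(nm)$, and hence $\theta<2$ whenever $p\mu\le4nm$. For step sizes allowed by (a) but not by (b), we claim (8) only with the constants of (a).

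## 5 Discussion

The excess risk bound for stochastic gradient flow does not require a separate analysis of the training loss. Itô's isometry and the bound on the diffusion coefficient reduce the feedback between noise and residuals to the inequality $M\le1+rM$.

Because Lemma 2 holds in the semidefinite order, it also applies to other quadratic measures of risk. For instance, the in-sample risk of stochastic gradient flow exceeds that of gradient flow by $\mathrm{tr}(\hat\Sigma C(t))\le(c\eta/m)\,\mathrm{tr}(\hat\Sigma G(t))$. The example in Section 4 puts the top eigendirection on a single observation. It would be interesting to see how far the same argument can enlarge the step size when all observations have small leverage.

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares. *International Conference on Artificial Intelligence and Statistics*, 2019. arXiv:1810.10082.

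A. Ali, E. Dobriban, and R. J. Tibshirani. The implicit regularization of stochastic gradient flow for least squares. *International Conference on Machine Learning*, PMLR 119:233–244, 2020. arXiv:2003.07802.

A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bulletin de l'Académie Polonaise des Sciences, Classe III*, 4:261–264, 1956.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *Journal of Machine Learning Research*, 18(1):3375–3421, 2017.

C. Paquette, E. Paquette, B. Adlam, and J. Pennington. Homogenization of SGD in high-dimensions: Exact dynamics and generalization properties. arXiv:2205.07069, 2022.

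A. Schertzer and L. Pillaud-Vivien. Stochastic differential equations models for least-squares stochastic gradient descent. arXiv:2407.02322, 2024.

D. Zou, J. Wu, V. Braverman, Q. Gu, and S. M. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. arXiv:2203.03159, 2022.
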